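\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bd}{\mathbf{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharp Conditions on the Observation Kernel in Partially Observed Discrete-Time Risk-Sensitive Mean Field Games}
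\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time risk-sensitive mean-field games in which each agent sees its own state through an observation kernel. The spaces are Polish, the action space is compact, all kernels are weakly continuous, and the one-stage costs are continuous with summable sup norms. Within this class, we determine exactly which observation kernels guarantee equilibria. Every game with a given kernel has a mean-field equilibrium if and only if every such game has approximate Nash equilibria for large populations, and this holds if and only if the binary Bayes risks of the kernel are continuous in the prior. The stronger property of continuity in total variation is necessary and sufficient for every game to have an exact Nash equilibrium for each population size. It is also necessary and sufficient for mean-field equilibria always to exist and all to be asymptotically Nash. In particular, the approximation theorem of Saldi, Ba\c{s}ar and Raginsky holds without its moment conditions, its uniform continuity conditions in the mean-field term, and its hypothesis that the equilibrium policy is deterministic and continuous.
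\end{abstract}

\noindent\textbf{Keywords:} Mean field games $\cdot$ observation kernel $\cdot$ risk-sensitive cost $\cdot$ approximate Nash equilibrium.

\section{Introduction}

The theory of mean-field games, which began with \cite{HMC} and \cite{LL}, replaces a game among many weakly coupled agents by a control problem for one agent together with a consistency condition. Two results are needed to justify this replacement. The limiting problem must have an equilibrium, and this equilibrium must yield approximate Nash equilibria of the games with finitely many agents.

In this paper, we ask for which observation mechanisms these two results hold. We work in discrete time. The agents interact through the empirical distribution of their states, which enters both dynamics and costs. Each agent observes its own state through a stochastic kernel $l$ and minimizes the expected exponential of its accumulated cost.

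The closest work is that of Saldi, Ba\c{s}ar and Raginsky \cite{SBR}, who introduced this model. They prove that a finite-horizon mean-field equilibrium exists when the transition kernel is weakly continuous, $l$ is continuous in total variation, and moment conditions hold. To show that the equilibrium policy is approximately Nash, they make two more assumptions. The cost and the transition kernel must be uniformly continuous in the mean-field term, the latter in total variation. Moreover, the equilibrium policy must be deterministic and continuous, which is a condition on the solution and excludes mixed equilibria. Their results for risk-neutral costs \cite{SBR18,SBR19} and for fully observed risk-sensitive games \cite{SBR20} rest on hypotheses of a similar kind. In continuous time, \cite{CL} obtains approximate equilibria from measurable policies when the drift has no mean-field term. Recent work on partial observations has considered imperfect recall \cite{ZZY}, learning under common noise \cite{Wib}, and cooperative control with a common hidden state \cite{BK}.

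For a single agent, continuity of $l$ in total variation is a standard sufficient condition for weak continuity of the filter \cite{FKZ,KSY}. In \cite{KY}, the authors show that the optimal cost is weakly continuous in the prior under this condition, and that for weakly continuous $l$ the one-stage optimal cost is upper semicontinuous but may be discontinuous; see also \cite{WV}. We call $l$ \emph{Bayes continuous} when the optimal cost of every one-stage problem with two actions and bounded continuous loss is continuous in the prior. This class contains the kernels that are continuous in total variation, and also perfect observation and observation with flagged packet losses.

Here, we fix a weakly continuous $l$. We consider all games with this kernel that have a compact action space, weakly continuous transitions, and continuous costs with summable sup norms; transitions and costs may depend on time. Exactly one of three cases occurs.
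\begin{itemize}
\item[(i)] \emph{$l$ is continuous in total variation.} Every game has a mean-field equilibrium, and every mean-field equilibrium policy is asymptotically Nash. Every game also has an exact symmetric Nash equilibrium for each number $N$ of agents.
\item[(ii)] \emph{$l$ is Bayes continuous but not continuous in total variation.} Every game has a mean-field equilibrium, and suitable continuous approximations of its policy are $\varepsilon$-Nash for all large $N$. However, the policy itself can have a Nash gap bounded away from zero. Exact equilibria can fail to exist for every $N\ge3$, and the best attainable gap can tend to zero arbitrarily slowly.
\item[(iii)] \emph{$l$ is not Bayes continuous.} Some game has no mean-field equilibrium and, for a fixed $\varepsilon>0$, no $\varepsilon$-Nash equilibrium for any $N\ge2$.
\end{itemize}
The model is given in Sections~\ref{sec:model} and~\ref{sec:mfg}, and existence of a mean-field equilibrium is proved in Section~\ref{sec:pf1}. The finite-agent results and their converses are stated in Section~\ref{sec:approx} and proved in Sections~\ref{sec:pf2} and~\ref{sec:pf3}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:conc} concludes.

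Several of our tools are known. The fixed point on state-action distributions is due to \cite{JR} and is applied on the belief space in \cite{SBR19,SBR}. The cost-weighted posterior is a normalized form of the information state of risk-sensitive control \cite{JBE}. The existence of exact equilibria in (i) combines Witsenhausen's static reduction \cite{Wit} with the compactness argument of \cite{MW}; a similar combination is used for games among teams in \cite{SSY}. Two of our counterexamples embed the classical game of naming the larger integer \cite{Wald}. A Bayesian game with no approximate equilibrium was constructed by different means in \cite{Hel}.

\medskip
\noindent\textbf{Notation.} For a Polish space $\sE$, $C_b(\sE)$ is the space of bounded continuous functions, $\|\cdot\|$ is the sup norm, and $\cP(\sE)$ is the space of Borel probability measures with the weak topology. We write $\nu(g)=\int g\,d\nu$ and $\|\nu-\nu'\|_{TV}=\sup_B|\nu(B)-\nu'(B)|$. For a kernel $l$, we put $lg(s)=\int g(y)l(dy|s)$ and $\kappa l=\int l(\cdot|s)\kappa(ds)$. Equicontinuity means equicontinuity at each point. We use the following standard facts.
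\begin{itemize}
\item[(F1)] If $g\in C_b(\sE\times\sE')$, then $(e,\nu)\mapsto\nu(g(e,\cdot))$ is continuous on $\sE\times\cP(\sE')$ \cite[Theorem 3.5]{Lan}.
\item[(F2)] If $\nu_n\to\nu$ weakly, then $\nu_n(g)\to\nu(g)$ uniformly over any uniformly bounded equicontinuous family \cite[Theorem II.6.8]{Par}.
\item[(F3)] A continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole space, with values in the same convex set \cite{Dug}.
\item[(F4)] A set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if it has a closed graph and nonempty convex values \cite[Corollary 17.55]{AB}.
\item[(F5)] A weakly continuous kernel maps tight families to tight families. Random probability measures form a tight family if their mean measures do. If $\{X_N\}$ is tight, $\operatorname{dist}(X_N,X_N')\to0$ in probability, and $g$ is continuous, then $g(X_N)-g(X'_N)\to0$ in probability.
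\end{itemize}

\section{Finite Player Game Model}\label{sec:model}

\subsection{Game Model}

The state space $\sS$, the action space $\sA$ and the observation space $\sY$ are Polish. Agent $i\in\{1,\dots,N\}$ has state $s^i_t$, observation $y^i_t$ and action $a^i_t$ at time $t\ge0$. Its history is
\[
h^i_t=(y^i_0,a^i_0,\dots,a^i_{t-1},y^i_t)\in\sG_t=(\sY\times\sA)^t\times\sY .
\]
A \emph{policy} $\pi=\{\pi_t\}$ is a sequence of stochastic kernels on $\sA$ given $\sG_t$, and $\Pi$ is the set of policies. A policy is \emph{continuous} if each $\pi_t:\sG_t\to\cP(\sA)$ is continuous.

Let $d_t^{(N)}=\frac1N\sum_i\delta_{s^i_t}$. The initial states are i.i.d.\ with law $\kappa_0$. Under a profile $\bpi=(\pi^1,\dots,\pi^N)$, the variables
\begin{equation}\label{eq:dyn}
y^i_t\sim l(\cdot|s^i_t),\qquad a^i_t\sim\pi^i_t(\cdot|h^i_t),\qquad s^i_{t+1}\sim q_t(\cdot|s^i_t,a^i_t,d_t^{(N)})
\end{equation}
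are drawn in this order, independently across agents given all earlier variables. For a risk factor $\lambda>0$ and one-stage costs $m_t:\sS\times\sA\times\cP(\sS)\to[0,\infty)$, Agent $i$ minimizes
\[
W_i^{(N)}(\bpi)=E\Big[\exp\Big(\lambda\sum_{t\ge0}m_t(s^i_t,a^i_t,d_t^{(N)})\Big)\Big].
\]
The following assumption is in force throughout.

\begin{assumption}\label{as}
(a) $\sA$ is compact. (b) Each $q_t:\sS\times\sA\times\cP(\sS)\to\cP(\sS)$ is weakly continuous. (c) Each $m_t$ is continuous, and $\sum_t\|m_t\|<\infty$. (d) $l:\sS\to\cP(\sY)$ is weakly continuous.
\end{assumption}

The finite-horizon model of \cite{SBR} has $q_t=q$ and $m_t=\beta^tm\,1_{\{t\le T\}}$. Its infinite-horizon model has $m_t=\beta^tm$ with $\beta<1$. Both horizons are therefore treated at once. Given $\sS$, $\sY$ and $l$, a \emph{game over $l$} is any choice of $(\sA,\kappa_0,\{q_t\},\{m_t\},\lambda)$ satisfying Assumption~\ref{as}.

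\begin{definition}
The \emph{Nash gap} of a profile is
\[
\cE_N(\bpi)=\max_i\Big[W_i^{(N)}(\bpi)-\inf_{\pi'\in\Pi}W_i^{(N)}(\bpi_{-i},\pi')\Big].
\]
The profile is an \emph{$\varepsilon$-Nash equilibrium} if $\cE_N(\bpi)\le\varepsilon$, and a \emph{Nash equilibrium} if $\cE_N(\bpi)=0$. We write $\cE_N(\pi)$ for $\cE_N(\pi,\dots,\pi)$, and $\cE_N^*$ for the infimum of $\cE_N(\bpi)$ over all profiles, symmetric or not.
\end{definition}

Put $w_t=e^{\lambda m_t}$, $\tau_n=\lambda\sum_{t\ge n}\|m_t\|$ and $\Theta=e^{\tau_0}$. Let $L_n=\prod_{t<n}w_t$, evaluated along the trajectory of the agent under consideration. The cost of this agent is $E[L_\infty]$, and
\begin{equation}\label{eq:tail}
1\le L_n\le L_\infty\le L_ne^{\tau_n}\le\min\{\Theta,\;L_n+\Theta\tau_n\}.
\end{equation}
In particular, replacing $W_i^{(N)}$ by $\lambda^{-1}\log W_i^{(N)}$ changes Nash gaps only by bounded factors.

\subsection{Two Classes of Observation Kernels}

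We call $l$ \emph{TV-continuous} if $\|l(\cdot|s_n)-l(\cdot|s)\|_{TV}\to0$ whenever $s_n\to s$. For bounded measurable $f:\sS\to\R$ and $\kappa\in\cP(\sS)$, let
\[
R_f(\kappa)=\inf_{B\subset\sY\text{ Borel}}\int f(s)\,l(B|s)\,\kappa(ds).
\]
This is the least expected loss of an agent who has prior $\kappa$, makes one observation, and then chooses between the losses $f(s)$ and $0$.

\begin{definition}
A weakly continuous kernel $l$ is \emph{Bayes continuous} if $R_f$ is continuous on $\cP(\sS)$ for every $f\in C_b(\sS)$.
\end{definition}

Fix a jointly measurable posterior map $F:\cP(\sS)\times\sY\to\cP(\sS)$ \cite[Proposition 7.27]{BS}, so that $\kappa(ds)l(dy|s)=(\kappa l)(dy)F(\kappa,y)(ds)$. Then
\begin{equation}\label{eq:R}
R_f(\kappa)=\int\min\{F(\kappa,y)(f),0\}\,(\kappa l)(dy)=\inf_{g}\kappa(f\,lg).
\end{equation}
The last infimum is over measurable $g:\sY\to[0,1]$ and is attained by an indicator. By density in $L^1(\kappa l)$, it is unchanged if $g$ is required to be continuous. Hence $R_f$ is always upper semicontinuous for $f\in C_b(\sS)$, as in \cite{KY}.

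The next result, proved in Appendix~\ref{app:crit}, gives a way to check Bayes continuity.

\begin{proposition}\label{prop:crit}
Let $l$ be weakly continuous on $\sS$ and TV-continuous on an open set $O\subset\sS$. Suppose that there are a Borel set $\sY_0\subset\sY$ and a measurable $\phi:\sY\to\sS$ such that
\[
l(\sY_0|s)=0\quad(s\in O),\qquad l(\{y\in\sY_0:\phi(y)=s\}\,|\,s)=1\quad(s\notin O).
\]
Then $l$ is Bayes continuous. In particular, TV-continuous kernels ($O=\sS$) and perfect observation ($O=\emptyset$) are Bayes continuous.
\end{proposition}

\section{Partially observed mean-field games and mean-field equilibria}\label{sec:mfg}

A \emph{flow} is a sequence $\bmu=(\mu_t)_{t\ge0}$ in $\cP(\sS)$ with $\mu_0=\kappa_0$. Flows carry the product topology. A generic agent facing $\bmu$ evolves by \eqref{eq:dyn} with $\mu_t$ in place of $d_t^{(N)}$. Its cost under $\pi$ is $J_{\bmu}(\pi)=E[L_\infty]$, with the same replacement, and we put $v(\bmu)=\inf_\pi J_{\bmu}(\pi)$.

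A policy $\pi$ generates a flow $\Lambda(\pi)$ recursively: $\mu_{t+1}$ is the law of $s_{t+1}$ under $\pi$ and $\mu_0,\dots,\mu_t$.

\begin{definition}
A \emph{mean-field equilibrium} is a pair $(\pi^*,\bmu^*)$ with $J_{\bmu^*}(\pi^*)=v(\bmu^*)$ and $\Lambda(\pi^*)=\bmu^*$.
\end{definition}

\begin{theorem}\label{thm:mfe}
If Assumption~\ref{as} holds and $l$ is Bayes continuous, then a mean-field equilibrium exists.
\end{theorem}

In \cite{SBR}, the accumulated cost is appended to the state. We cannot do this, because an unobserved coordinate may destroy Bayes continuity. Instead, (i) we track two posteriors on $\sS$, the ordinary one and one weighted by $L_t$; (ii) we express consistency through the first and optimality through the second; and (iii) we find a fixed point among the joint laws of the two posteriors and the action.

\section{Proof of Theorem~\ref{thm:mfe}}\label{sec:pf1}

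In this section $l$ is Bayes continuous. We first show that, along a convergent sequence of priors, posterior means are close to a single continuous function.

\begin{lemma}\label{lem:g}
Let $\kappa_n\to\kappa_\infty$ in $\cP(\sS)$, let $f:\sS\to[0,1]$ be continuous, and put $X_n(y)=F(\kappa_n,y)(f)$. For each $\epsilon>0$ there is a continuous $g:\sY\to[0,1]$ such that $(\kappa_nl)(|X_n-g|)<\epsilon$ for all large $n$ and for $n=\infty$.
\end{lemma}

\begin{proof}
For $x\in[0,1]$ we have $(1-x)^2=2\int_0^1(c-x)^+dc$. So \eqref{eq:R} gives
\[
(\kappa_nl)\big((1-X_n)^2\big)=-2\int_0^1R_{f-c}(\kappa_n)\,dc .
\]
By Bayes continuity and bounded convergence, this tends to its value at $n=\infty$. For $g\in C_b(\sY)$, the same is true of $(\kappa_nl)(X_ng)=\kappa_n(f\,lg)$ and of $(\kappa_nl)(g^2)$. Expanding the squares, we obtain
\[
(\kappa_nl)\big((X_n-g)^2\big)\to(\kappa_\infty l)\big((X_\infty-g)^2\big).
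\]
Choose a continuous $g:\sY\to[0,1]$ that makes the limit smaller than $\epsilon^2$.
\end{proof}

Fix continuous functions $f_j:\sS\to[0,1]$ such that $\rho(\kappa,\kappa')=\sum_{j\ge1}2^{-j}|\kappa(f_j)-\kappa'(f_j)|$ metrizes $\cP(\sS)$. For $C\ge1$, define the closed set
\[
\sZ(C)=\{(z,\sigma)\in\cP(\sS)^2:\ C^{-1}\sigma\le z\le C\sigma\}.
\]
Let $H(\cdot|z,\sigma)$ be the law of $(F(z,y),F(\sigma,y))$ when $y\sim zl$.

\begin{lemma}\label{lem:H}
$H$ is a weakly continuous kernel from $\sZ(C)$ to $\sZ(C^2)$.
\end{lemma}

\begin{proof}
Let $r=dz/d\sigma\in[C^{-1},C]$. For almost every $y$, the measure $F(z,y)$ has density $r/F(\sigma,y)(r)$ with respect to $F(\sigma,y)$. Thus $H(\sZ(C^2)|z,\sigma)=1$.

Let $(z_n,\sigma_n)\to(z_\infty,\sigma_\infty)$ in $\sZ(C)$. It suffices to test against a bounded $1$-Lipschitz function $u$ on $\cP(\sS)^2$, with the sum metric. The map $\kappa\mapsto(\kappa(f_j))_j$ embeds $\cP(\sS)$ isometrically in the cube $[0,1]^{\mathbb N}$, and we extend $u$ to a $1$-Lipschitz function of two points of the cube. Given $\epsilon$, apply Lemma~\ref{lem:g} to each $f_j$, obtaining $g=(g_j)$ for $\{z_n\}$ and $g'=(g'_j)$ for $\{\sigma_n\}$. Since $z_nl\le C\sigma_nl$, the quantity
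\[
\Big|\int u\,dH(\cdot|z_n,\sigma_n)-\int u(g(y),g'(y))\,(z_nl)(dy)\Big|
\]
is at most $(1+C)\epsilon$ at $n=\infty$, and its upper limit obeys the same bound. The second integral converges to its value at $n=\infty$, because $z_nl\to z_\infty l$. As $\epsilon$ is arbitrary, so does the first.
\end{proof}

For bounded measurable $u$ on $\cP(\sS)$, put $\bar u(\kappa)=\int u(F(\kappa,y))(\kappa l)(dy)$. Lemma~\ref{lem:H} with $C=1$ and (F1) show that $\bar u$ is continuous when $u$ is, jointly in any parameter on which $u$ depends jointly continuously. Define
\begin{gather*}
p_t(z,a,\mu)=\int q_t(\cdot|s,a,\mu)\,z(ds),\qquad c_t(\sigma,a,\mu)=\int w_t(s,a,\mu)\,\sigma(ds),\\
Q_t(\sigma,a,\mu)=\frac1{c_t(\sigma,a,\mu)}\int q_t(\cdot|s,a,\mu)\,w_t(s,a,\mu)\,\sigma(ds).
\end{gather*}
These maps are continuous by (F1). For $f\in C_b(\sS)$, so is $k_t^f(s,a,\mu)=w_t(s,a,\mu)\int f(s')q_t(ds'|s,a,\mu)$.

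The next lemma is used again in Section~\ref{sec:pf2}. We state it for an agent with an arbitrary policy who is either the generic agent, with $d_t=\mu_t$, or one of $N$ agents, with $d_t=d_t^{(N)}$. Let $\cF_t$ be generated by this agent's $(h_t,a_t)$. Let $P_t$ be the probability with density $L_t/E[L_t]$, and $E_t$ its expectation. Define
\[
\sigma_t=P_t(s_t\in\cdot\,|\cF_t),\qquad \kappa_{t+1}=P_{t+1}(s_{t+1}\in\cdot\,|\cF_t),\qquad \hat c_t=E_t[w_t(s_t,a_t,d_t)|\cF_t].
\]

\begin{lemma}\label{lem:step}
Almost surely, $\sigma_t=F(\kappa_t,y_t)$. For $f\in C_b(\sS)$ and bounded measurable $u$, we have $E[u(\sigma_0)]=\bar u(\kappa_0)$ and
\begin{align}
\hat c_t\,\kappa_{t+1}(f)&=E_t[k_t^f(s_t,a_t,d_t)|\cF_t],\label{eq:pred}\\
E[L_{t+1}u(\sigma_{t+1})]&=E[L_t\,\hat c_t\,\bar u(\kappa_{t+1})].\label{eq:upd}
\end{align}
\end{lemma}

\begin{proof}
The weight $L_t$ is determined before $s_t$ is drawn. So, under $P_t$, the state $s_t$ and all later variables are still drawn from the kernels in \eqref{eq:dyn}. Since $dP_{t+1}/dP_t$ is proportional to $w_t(s_t,a_t,d_t)$, the formula for conditional expectations under a change of measure gives \eqref{eq:pred}.

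Under $P_{t+1}$, the pair $(s_{t+1},y_{t+1})$ has conditional law $\kappa_{t+1}(ds)l(dy|s)$ given $\cF_t$, and $a_{t+1}$ is conditionally independent of $s_{t+1}$ given $h_{t+1}$. Hence $\sigma_{t+1}=F(\kappa_{t+1},y_{t+1})$ and $E[L_{t+1}u(\sigma_{t+1})]=E[L_{t+1}\bar u(\kappa_{t+1})]$. Conditioning on $\cF_t$ under $P_t$ now gives \eqref{eq:upd}. At time $0$ the same argument applies with the prior $\kappa_0$.
\end{proof}

For the generic agent, \eqref{eq:pred} says that $\hat c_t=c_t(\sigma_t,a_t,\mu_t)$ and $\kappa_{t+1}=Q_t(\sigma_t,a_t,\mu_t)$. The same argument with $w_t\equiv1$ applies to the ordinary posterior $z_t=P(s_t\in\cdot\,|\cF_t)$. Thus $z_0=\sigma_0=F(\kappa_0,y_0)$ and
\begin{equation}\label{eq:filter}
z_{t+1}=F(p_t(z_t,a_t,\mu_t),y_{t+1}),\qquad \sigma_{t+1}=F(Q_t(\sigma_t,a_t,\mu_t),y_{t+1}).
\end{equation}
For a given flow, this expresses $(z_t,\sigma_t)$ as a measurable function of $h_t$ that does not depend on the policy. Under the original probability, $y_{t+1}$ has conditional law $p_t(z_t,a_t,\mu_t)l$ given $\cF_t$. So $(z_{t+1},\sigma_{t+1})$ has conditional law $\eta_t(\cdot|z_t,\sigma_t,a_t,\mu_t)$, where
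\[
\eta_t(\cdot|z,\sigma,a,\mu)=H\big(\cdot\,\big|\,p_t(z,a,\mu),Q_t(\sigma,a,\mu)\big).
\]
Put $C_0=1$, $C_{t+1}=(\Theta C_t)^2$ and $\sZ_t=\sZ(C_t)$. If $(z,\sigma)\in\sZ_t$, then $(p_t,Q_t)\in\sZ(\Theta C_t)$. By Lemma~\ref{lem:H}, $\eta_t$ is a weakly continuous kernel from $\sZ_t\times\sA\times\cP(\sS)$ to $\sZ_{t+1}$.

We next characterize optimal policies. The Bellman operator
\[
T_t^{\bmu}u(\sigma)=\min_{a\in\sA}c_t(\sigma,a,\mu_t)\,\bar u(Q_t(\sigma,a,\mu_t))
\]
is monotone and positively homogeneous, and $1\le T_t^{\bmu}1\le e^{\lambda\|m_t\|}$. The functions $V_{t,n}=T_t^{\bmu}\cdots T_{n-1}^{\bmu}1$ are continuous in $(\sigma,\bmu)$. They satisfy $1\le V_{t,n}\le e^{\tau_t}$ and $V_{t,n}\le V_{t,n'}\le e^{\tau_n}V_{t,n}$ for $n'\ge n$. Hence they converge uniformly to jointly continuous functions $V_t^{\bmu}(\sigma)$ with $V_t^{\bmu}=T_t^{\bmu}V_{t+1}^{\bmu}$. By \eqref{eq:tail},
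\begin{equation}\label{eq:tail2}
|L_\infty-L_nV_n^{\bmu}(\sigma_n)|\le\Theta\tau_n .
\end{equation}
The function
\[
D_t^{\bmu}(\sigma,a)=c_t(\sigma,a,\mu_t)\,\bar V_{t+1}^{\bmu}(Q_t(\sigma,a,\mu_t))-V_t^{\bmu}(\sigma)
\]
is bounded, nonnegative and continuous in $(\sigma,a,\bmu)$. By measurable selection \cite[Proposition 7.33]{BS}, there is a measurable $\alpha_t^{\bmu}:\cP(\sS)\to\sA$ with $D_t^{\bmu}(\sigma,\alpha^{\bmu}_t(\sigma))=0$.

\begin{proposition}\label{prop:dp}
We have $v(\bmu)=\bar V_0^{\bmu}(\kappa_0)$, and so $v$ is continuous. A policy is optimal for $\bmu$ if and only if $D_t^{\bmu}(\sigma_t,a_t)=0$ almost surely for all $t$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:upd} with $u=V^{\bmu}_{t+1}$, sum over $t$, and use \eqref{eq:tail2}. This gives
\[
J_{\bmu}(\pi)=\bar V_0^{\bmu}(\kappa_0)+\sum_{t\ge0}E[L_tD_t^{\bmu}(\sigma_t,a_t)].
\]
The sum is nonnegative, and it vanishes under the policy $a_t=\alpha_t^{\bmu}(\sigma_t)$.
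\end{proof}

We can now set up the fixed point. For $\nu\in\cP(\sZ_t\times\sA)$, define the continuous maps
\[
\mathsf B(\nu)=\int z\,d\nu,\qquad \Phi_t(\nu)=\int\eta_t(\cdot|z,\sigma,a,\mathsf B(\nu))\,d\nu .
\]
Let $K_0=\{H(\cdot|\kappa_0,\kappa_0)\}$. Recursively, let $\Xi_t$ be the set of $\nu\in\cP(\sZ_t\times\sA)$ whose $\sZ_t$-marginal lies in $K_t$, and let $K_{t+1}$ be the closed convex hull of $\Phi_t(\Xi_t)$. All these sets are compact and convex by Prokhorov's theorem, since $\sA$ is compact and the convex hull of a tight set is tight. This recursion takes the place of a moment condition.

Let $\Xi=\prod_t\Xi_t$. For $\bnu\in\Xi$, put $\bmu^{\bnu}=(\mathsf B(\nu_t))_t$ and
\[
\Gamma(\bnu)=\Big\{\bxi\in\Xi:\ \xi_{t+1}(\cdot\times\sA)=\Phi_t(\nu_t)\ \text{ and }\int D_t^{\bmu^{\bnu}}d\xi_t=0\ \text{ for all }t\Big\}.
\]
This set is convex. It is nonempty, as we see by combining the prescribed marginals with the selectors $\alpha_t^{\bmu^{\bnu}}$. The graph of $\Gamma$ is closed by (F1). So (F4) gives $\bnu\in\Gamma(\bnu)$.

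Put $\bmu^*=\bmu^{\bnu}$, and let $\varphi_t(da|z,\sigma)$ be the conditional law of $a$ under $\nu_t$. Define $\pi^*_t(\cdot|h_t)=\varphi_t(\cdot|z_t,\sigma_t)$, using \eqref{eq:filter} with the flow $\bmu^*$. By induction, $(z_t,\sigma_t,a_t)$ has law $\nu_t$ under $(\pi^*,\bmu^*)$. Hence $s_t$ has law $\mathsf B(\nu_t)=\mu_t^*$ for all $t$, which means $\Lambda(\pi^*)=\bmu^*$. By Proposition~\ref{prop:dp}, $\pi^*$ is optimal for $\bmu^*$. This proves Theorem~\ref{thm:mfe}.

\section{Approximation of Nash Equilibria}\label{sec:approx}

We return to the games with finitely many agents. No further hypothesis on $q_t$ or $m_t$ is needed.

\begin{theorem}\label{thm:approx}
Suppose that Assumption~\ref{as} holds and $l$ is Bayes continuous. Let $(\pi^*,\bmu^*)$ be any mean-field equilibrium.
\begin{itemize}
\item[(a)] There are continuous policies $\pi^k$ such that $\Lambda(\pi^k)\to\bmu^*$, $J_{\Lambda(\pi^k)}(\pi^k)\to J_{\bmu^*}(\pi^*)$, and
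\[
\lim_{k\to\infty}\limsup_{N\to\infty}\cE_N(\pi^k)=0 .
\]
Thus, for each $\varepsilon>0$, one policy used by all agents is an $\varepsilon$-Nash equilibrium for all large $N$.
\item[(b)] If $l$ is TV-continuous, or if $\pi^*$ is continuous, then $\cE_N(\pi^*)\to0$.
\item[(c)] If $l$ is TV-continuous, then the $N$-agent game has a symmetric Nash equilibrium for every $N$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (b) contains the approximation theorem of \cite{SBR}, with Assumption 1(e)--(f) and all of Assumption 2 of that paper removed. That theorem is phrased for policies that use observations only. A deterministic $\pi^*$ can be written in this form by substituting for past actions, and our deviations range over the larger class $\Pi$. For the infinite horizon, part (b) gives one policy for all $\varepsilon$, whereas the truncated policy in \cite{SBR} depends on $\varepsilon$.
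\end{remark}

The next theorem shows that the conditions on $l$ cannot be weakened. It supplies a counterexample for each kernel that violates them.

\begin{theorem}\label{thm:sharp}
Let $l$ be weakly continuous.
\begin{itemize}
\item[(a)] If $l$ is not Bayes continuous, then some game over $l$ has no mean-field equilibrium and satisfies $\inf_{N\ge2}\cE_N^*>0$.
\item[(b)] If $l$ is not TV-continuous, then there is $c>0$ with the following property. For every nonincreasing sequence $r_N\to0$ in $(0,1]$, some game over $l$ satisfies $\cE_N^*\ge c\,r_N$ for all $N\ge3$.
\item[(c)] If $l$ is Bayes continuous but not TV-continuous, then some game over $l$ has a mean-field equilibrium with a deterministic policy $\pi^*$ such that $\inf_{N\ge1}\cE_N(\pi^*)>0$.
\end{itemize}
In these games $m_t=0$ for $t\ne2$. The action space is countably infinite in (a) and (b), and has two points in (c).
\end{theorem}

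Theorems~\ref{thm:mfe}--\ref{thm:sharp} and Proposition~\ref{prop:crit} together give the following.

\begin{corollary}
For a weakly continuous kernel $l$, the following are equivalent:
\begin{itemize}
\item[(1)] $l$ is Bayes continuous;
\item[(2)] every game over $l$ has a mean-field equilibrium;
\item[(3)] every game over $l$ satisfies $\cE_N^*\to0$.
\end{itemize}
The following are also equivalent:
\begin{itemize}
\item[(4)] $l$ is TV-continuous;
\item[(5)] every game over $l$ has a mean-field equilibrium, and $\cE_N(\pi^*)\to0$ for each of its mean-field equilibrium policies $\pi^*$;
\item[(6)] every game over $l$ has a Nash equilibrium for every $N$.
\end{itemize}
\end{corollary}

\begin{remark}
The games in Theorem~\ref{thm:sharp} have time-dependent components. They take the time-homogeneous discounted form of \cite{SBR} once a finite clock, ignored by the observation kernel, is appended to the state.
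\end{remark}

\section{Proof of Theorem~\ref{thm:approx}}\label{sec:pf2}

Parts (a) and (b) are proved in three steps. We establish a law of large numbers that survives a unilateral deviation. We then bound the cost of the deviating agent from below. Finally, we approximate an arbitrary policy by continuous ones. Part (c) is independent of these steps and is proved in Appendix~\ref{app:exact}.

Let $b_t=(s_0,y_0,a_0,\dots,a_{t-1},s_t)$ be the trajectory of an agent up to $s_t$, and let $\Delta_t^\pi$ be its law under $(\pi,\Lambda(\pi))$. For a bounded measurable function $g$ of $b_{t+1}$, put
\[
M_tg(b_t,\mu)=\iiint g(b_t,y,a,s')\,q_t(ds'|s_t,a,\mu)\,\pi_t(da|y_0,a_0,\dots,a_{t-1},y)\,l(dy|s_t).
\]
With $\bmu=\Lambda(\pi)$, the measure $\mu_t$ is the last marginal of $\Delta_t^\pi$, and
\begin{equation}\label{eq:Delta}
\Delta^\pi_{t+1}(g)=\Delta^\pi_t(M_tg(\cdot,\mu_t)).
\end{equation}

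\begin{proposition}\label{prop:lln}
Suppose that $\pi$ is continuous or that $l$ is TV-continuous, and let $\bmu=\Lambda(\pi)$. For each $N$, let Agent 1 use an arbitrary policy while all others use $\pi$. Then $d_t^{(N)}\to\mu_t$ in probability for every $t$. Moreover, $W_1^{(N)}(\pi,\dots,\pi)\to J_{\bmu}(\pi)$.
\end{proposition}

\begin{proof}
Split $b_t=(x,o)$ as follows. If $\pi$ is continuous, $x$ is all of $b_t$ and $o$ is void. Otherwise $x$ collects the states, and $o$ collects the observations and actions. Call a bounded measurable function $g(x,o,\bd)$, where $\bd\in\cP(\sS)^{t+1}$, \emph{regular} if the family $\{g(\cdot,o,\cdot)\}_o$ is equicontinuous.

Let $\Delta_t^{(N)}=\frac1N\sum_i\delta_{b^i_t}$, $\bd^{(N)}=(d_0^{(N)},\dots,d_t^{(N)})$ and $\bd^\infty=(\mu_0,\dots,\mu_t)$. We claim that, for all regular $g$,
\begin{equation}\label{eq:lln}
\Delta_t^{(N)}\big(g(\cdot,\bd^{(N)})\big)\to\Delta^\pi_t\big(g(\cdot,\bd^\infty)\big)\quad\text{in probability.}
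\end{equation}

\emph{Step 1: for fixed $t$, it suffices to treat functions that do not depend on $\bd$.} Assume \eqref{eq:lln} for those. Using countably many continuous functions of $x$, we see that the $x$-marginal of $\Delta_t^{(N)}$ converges in probability to that of $\Delta_t^\pi$. In particular, $\bd^{(N)}\to\bd^\infty$ in probability. For a general regular $g$, the function
\[
\omega(x,\bd)=\sup_o|g(x,o,\bd)-g(x,o,\bd^\infty)|
\]
is bounded and continuous, and vanishes at $\bd=\bd^\infty$. By (F1), $\Delta_t^{(N)}(\omega(\cdot,\bd^{(N)}))\to0$ in probability. So $\bd^{(N)}$ may be replaced by $\bd^\infty$ in \eqref{eq:lln}.

\emph{Step 2: if $g(b_{t+1})$ is regular, so is $M_tg$.} For continuous $\pi$ this follows from (F1). In the other case, let $(x^n,\mu^n)\to(x^\infty,\mu^\infty)$, let $s^n$ be the last coordinate of $x^n$, and put
\[
I_n(o,y,a)=\int g\big((x^n,s'),(o,y,a)\big)\,q_t(ds'|s^n,a,\mu^n).
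\]
We show that $\|I_n-I_\infty\|\to0$. If not, then along a subsequence there are points $(o^n,y^n,a^n)$ at which $|I_n-I_\infty|$ is bounded away from zero, and we may assume that $a^n$ converges. The measures $\delta_{x^n}\otimes q_t(\cdot|s^n,a^n,\mu^n)$ and $\delta_{x^\infty}\otimes q_t(\cdot|s^\infty,a^n,\mu^\infty)$ then have the same weak limit, which contradicts (F2). Since $\pi_t$ does not depend on $x$,
\[
\sup_o|M_tg(x^n,o,\mu^n)-M_tg(x^\infty,o,\mu^\infty)|\le\|I_n-I_\infty\|+2\|g\|\,\|l(\cdot|s^n)-l(\cdot|s^\infty)\|_{TV}\to0 .
\]

\emph{Step 3: induction.} For $t=0$, use the law of large numbers and Step 1. Assume \eqref{eq:lln} at time $t$, and let $g(b_{t+1})$ be regular. Given $(b^i_t)_i$, the variables $g(b^i_{t+1})$ are independent, with means $M_tg(b^i_t,d_t^{(N)})$ for $i\ge2$. Therefore
\[
E\Big|\Delta^{(N)}_{t+1}(g)-\Delta_t^{(N)}\big(M_tg(\cdot,d_t^{(N)})\big)\Big|\le\|g\|\Big(\frac1{\sqrt N}+\frac2N\Big).
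\]
By Step 2 and \eqref{eq:Delta}, $\Delta^{(N)}_{t+1}(g)\to\Delta^\pi_{t+1}(g)$ in probability. Step 1 completes the induction and gives the first assertion.

Finally, $L_n$ is a regular function of $(b_n,\bd)$, because it is continuous and involves $o$ only through actions, which lie in a compact set. When all agents use $\pi$, symmetry shows that $E[L_n]$ for Agent 1 equals $E[\Delta_n^{(N)}(L_n(\cdot,\bd^{(N)}))]$. The second assertion follows from \eqref{eq:lln} and \eqref{eq:tail}.
\end{proof}

Since $q_t$ is only weakly continuous, the law of a deviating agent's trajectory may be singular to its law in the limit model. We avoid comparing the two laws. Instead, we evaluate the limiting value function at the weighted posterior of the $N$-agent game itself.

\begin{proposition}\label{prop:lower}
Let $l$ be Bayes continuous, and let $\bpi^{(N)}$ be profiles under which $d_t^{(N)}\to\mu_t$ in probability for every $t$, where $\bmu$ is a flow. Then $\liminf_NW_1^{(N)}(\bpi^{(N)})\ge v(\bmu)$.
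\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} to Agent 1, suppressing $N$ from the notation. The density of $P_t$ lies in $[\Theta^{-1},\Theta]$. So tightness in $N$ and convergence in probability mean the same under $P_t$ as under the original probability.

By induction and (F5), the laws of $(s_t,a_t,d_t)$ are tight in $N$ for each $t$. Under $P_t$, the mean of $\sigma_t$ is the law of $s_t$. Hence $\sigma_t$ is tight, and so is $Q_t(\sigma_t,a_t,\mu_t)$.

For $f\in C_b(\sS)$, \eqref{eq:pred} gives
\[
\hat c_t\,\kappa_{t+1}(f)-c_t(\sigma_t,a_t,\mu_t)\,Q_t(\sigma_t,a_t,\mu_t)(f)=E_t\big[k^f_t(s_t,a_t,d_t)-k^f_t(s_t,a_t,\mu_t)\,\big|\,\cF_t\big].
\]
The right side tends to zero in $L^1$ by (F5). Take $f=1$ and then $f=f_j$. Since $\hat c_t\ge1$, we obtain
\[
\hat c_t-c_t(\sigma_t,a_t,\mu_t)\to0,\qquad \rho\big(\kappa_{t+1},Q_t(\sigma_t,a_t,\mu_t)\big)\to0
\]
in probability. The function $\bar V^{\bmu}_{t+1}$ is bounded and continuous, so \eqref{eq:upd} and (F5) yield
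\begin{align*}
E[L_{t+1}V^{\bmu}_{t+1}(\sigma_{t+1})]&=E\big[L_t\,c_t(\sigma_t,a_t,\mu_t)\,\bar V^{\bmu}_{t+1}(Q_t(\sigma_t,a_t,\mu_t))\big]+o(1)\\
&\ge E[L_tV_t^{\bmu}(\sigma_t)]+o(1).
\end{align*}
Iterating over $t<n$ and using \eqref{eq:tail2} and Proposition~\ref{prop:dp}, we get $\liminf_NW_1^{(N)}(\bpi^{(N)})\ge v(\bmu)-\Theta\tau_n$. Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:dense}
For every policy $\pi$ there are continuous policies $\pi^k$ such that $\Delta_t^{\pi^k}\to\Delta_t^\pi$ for all $t$.
\end{lemma}

\begin{proof}
Let $\mathcal D_t$ be the closure of $\{\Delta_t^{\pi'}:\pi'\text{ continuous}\}$. We show by induction that $\Delta_t^\pi\in\mathcal D_t$, which is clear for $t=0$.

Write \eqref{eq:Delta} as $\Delta^\pi_{t+1}=U_t(\Delta^\pi_t,\pi_t)$. For a continuous kernel $\varphi:\sG_t\to\cP(\sA)$, the map $U_t(\cdot,\varphi)$ is continuous by (F1). As $\Delta_t^{\pi'}$ depends only on $\pi'_0,\dots,\pi'_{t-1}$, this map sends $\mathcal D_t$ into $\mathcal D_{t+1}$. By Lusin's theorem and (F3), some continuous $\varphi$ agrees with $\pi_t$ outside a set of probability at most $\epsilon$ under the law of $h_t$ induced by $(\pi,\Lambda(\pi))$. Then $\|U_t(\Delta_t^\pi,\varphi)-\Delta^\pi_{t+1}\|_{TV}\le\epsilon$. Hence $\Delta^\pi_{t+1}\in\mathcal D_{t+1}$.

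Since $\Delta_t^{\pi'}$ is a marginal of $\Delta_n^{\pi'}$ for $t\le n$, a diagonal choice gives the sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a) and (b)]
Suppose that $\pi$ is continuous or that $l$ is TV-continuous. In the $N$-agent game, let Agent 1 use a response to $(\pi,\dots,\pi)$ that is optimal within $1/N$. Propositions~\ref{prop:lln} and~\ref{prop:lower} and symmetry give
\begin{equation}\label{eq:gap}
\limsup_{N\to\infty}\cE_N(\pi)\le J_{\Lambda(\pi)}(\pi)-v(\Lambda(\pi)).
\end{equation}
Taking $\pi=\pi^*$ proves (b).

For (a), apply Lemma~\ref{lem:dense} to $\pi^*$. Then $\Lambda(\pi^k)\to\bmu^*$. By (F1) and \eqref{eq:tail}, $J_{\Lambda(\pi^k)}(\pi^k)\to J_{\bmu^*}(\pi^*)=v(\bmu^*)$. Since $v$ is continuous, the right side of \eqref{eq:gap} with $\pi=\pi^k$ tends to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf3}

Let $\bar{\mathbb N}=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. Each construction uses a compact set $\sE\subset\sS$ consisting of a convergent sequence of distinct points and its limit $e_\infty$. Components that we specify only on the closed set $\sE\times\sA\times\cP(\sE)$ are extended by (F3). We always take $w_t=1$ for $t\ne2$, $1\le w_2\le3$, and $q_t(\cdot|s,a,\mu)=\delta_s$ for $t\ge2$. Any $\lambda>0$ will do, with $m_t=\lambda^{-1}\log w_t$.

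In (a) and (b), Agent $i$ names an element $n_i=a_0^i$ of $\bar{\mathbb N}$, which determines the quality of a later observation. Naming a larger integer than the others is rewarded, while naming $\infty$ loses information. We write
\[
\phi_i(y)=\pi^i_2(\{1\}|h^i_1,a^i_1,y)
\]
for the probability that Agent $i$ plays $1$ at time $2$ on observing $y$. The function $\phi_i$ is determined by time $1$.

\subsection{Part (a)}

Since $R_f$ is upper semicontinuous, there are $f\in C_b(\sS)$, priors $\vartheta_n\to\vartheta_\infty$ and $\delta>0$ such that $R_f(\vartheta_n)\le R-\delta$ for all finite $n$, where $R=R_f(\vartheta_\infty)$. By scaling we may take $\|f\|\le1/2$, and then $\delta\le1/2$. The function $R_f$ is Lipschitz in total variation. Moving $\vartheta_n$ along the segment towards $\vartheta_\infty$, we may therefore assume that
\[
R_f(\vartheta_n)=R-\delta\qquad(n<\infty).
\]
By Proposition~\ref{prop:crit}, $l$ is not TV-continuous, so $\sS$ is not discrete. Choose distinct points $e_n\to e_\infty$, and let $\sE=\{e_n:n\in\bar{\mathbb N}\}$.

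Put $\gamma=\delta/4$ and $\psi_n(\mu)=\big(2\mu(\{e_k:n\le k\le\infty\})-1\big)^+$. Define $\sA=\bar{\mathbb N}$, $\kappa_0=\delta_{e_\infty}$, and
\begin{gather*}
q_0(\cdot|s,n,\mu)=\delta_{e_n},\qquad q_1(\cdot|e_n,a,\mu)=(1-\gamma\psi_n(\mu))\vartheta_n+\gamma\psi_n(\mu)\vartheta_\infty,\\
w_2(s,a,\mu)=2+f(s)1_{\{a=1\}}.
\end{gather*}
For finite $n$, $\psi_n$ is continuous on $\cP(\sE)$. As $n\to\infty$, $q_1(\cdot|e_n,a,\mu)\to\vartheta_\infty$ uniformly in $(a,\mu)$. So $q_1$ is continuous, and this is a game over $l$.

Fix $N\ge2$ and a profile, and write $d_1=d_1^{(N)}$. Define the gain $G_i=2+R-W_i^{(N)}$, and let $\alpha=E[d_1(\{e_\infty\})]$. Conditioning on all variables up to time $1$ and using \eqref{eq:R} with $g=\phi_i$, we get
\[
G_i\le\delta E\big[1_{\{n_i<\infty\}}(1-\gamma\psi_{n_i}(d_1))\big]\le\delta E\big[1-\gamma\psi_{n_i}(d_1)-(1-\gamma)1_{\{n_i=\infty\}}\big].
\]
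For every $\mu\in\cP(\sE)$,
\[
\sum_{n\in\bar{\mathbb N}}\mu(\{e_n\})\psi_n(\mu)\ge\int_0^1(2x-1)^+dx=\frac14,
\]
because the left side is an upper sum for this increasing integrand. Hence
\begin{equation}\label{eq:avg}
\frac1N\sum_iG_i\le\delta-\frac{\delta\gamma}4-\delta(1-\gamma)\alpha .
\end{equation}

Now let Agent $i$ deviate by naming a finite $n$ and using at time $2$ a rule that attains $R_f(\vartheta_n)$. Since $\|f\|\le1/2$, its gain is at least $\delta-\gamma E[\psi_n(d_1')]$, where $d_1'$ is the new empirical measure. As $n\to\infty$,
\[
\psi_n(d_1')\to\Big(\frac2N+\frac2N\#\{j\ne i:n_j=\infty\}-1\Big)^+\le2d_1(\{e_\infty\}).
\]
So the supremum of its gain over deviations is at least $\delta-2\gamma\alpha$. Because $\delta(1-\gamma)\ge2\gamma$, comparison with \eqref{eq:avg} gives $\cE_N^*\ge\delta\gamma/4=\delta^2/16$.

The same computation applies to the generic agent under $(\pi,\bmu)$ with $\bmu=\Lambda(\pi)$, taking $d_1=\mu_1$ and $\alpha=\mu_1(\{e_\infty\})$. Its gain is at most the right side of \eqref{eq:avg}, and $\psi_n(\mu_1)\to(2\alpha-1)^+\le2\alpha$. Thus $J_{\bmu}(\pi)-v(\bmu)\ge\delta^2/16$ for every $\pi$, and there is no mean-field equilibrium.\qed

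\subsection{Part (b)}

Here an agent may know its own state exactly, so we let it bet on a fluctuation of the population instead. Choose distinct points $e_n\to e_\infty$ and $\delta>0$ such that
\[
\ell_n=\|l(\cdot|e_n)-l(\cdot|e_\infty)\|_{TV}\ge\delta\qquad(n<\infty).
\]
Remove two points from the sequence, call them $o_+$ and $o_-$, and relabel the rest. Let $\sE=\{o_+,o_-\}\cup\{e_n:n\in\bar{\mathbb N}\}$. Let $\chi:[-1,1]\to[-1,1]$ be continuous, odd and nondecreasing, with $\chi(1/N)=\sqrt{r_N}$ for all $N$. For $\mu\in\cP(\sE)$ and finite $n$, put
\[
\xi(\mu)=\chi\big(\mu(\{o_+\})-\mu(\{o_-\})\big),\qquad \theta_n(\mu)=\frac{\delta}{2\ell_n}\,\xi(\mu)^+\big(1+\mu(\{e_k:k<n\})\big)\in[0,1],
\]
and put $\theta_\infty=0$. Define $\sA=\bar{\mathbb N}$, $\kappa_0=\delta_{e_\infty}$, and
\begin{gather*}
q_0(\cdot|s,n,\mu)=\tfrac12\delta_{e_n}+\tfrac14\delta_{o_+}+\tfrac14\delta_{o_-},\qquad q_1(\cdot|o_\pm,a,\mu)=\delta_{o_\pm},\\
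q_1(\cdot|e_n,a,\mu)=\theta_n(\mu)\delta_{e_n}+(1-\theta_n(\mu))\delta_{e_\infty},\qquad
w_2(s,a,\mu)=2-\xi(\mu)1_{\{a=1,\ s\notin\{o_+,o_-\}\}} .
\end{gather*}
These components are continuous for the same reasons as in (a).

Fix $N\ge3$ and a profile. Let $u_j=\pm1$ if $s_1^j=o_\pm$, let $u_j=0$ otherwise, and put $I_j=1_{\{u_j=0\}}$. The $u_j$ are i.i.d., symmetric, and independent of $(n_j)_j$. We have $\xi(d_1^{(N)})=\xi(d_2^{(N)})=\chi(\frac1N\sum_ju_j)$, and we denote this variable by $\xi$. The gain $G_i=2-W_i^{(N)}$ equals
\[
E\big[I_i\,\xi\;l\phi_i(e_\infty)\big]+E\big[I_i\,\xi\,\theta_{n_i}(d_1^{(N)})\big(l\phi_i(e_{n_i})-l\phi_i(e_\infty)\big)\big].
\]
The first term is zero. Indeed, on $\{I_i=1\}$ the variable $\xi$ is an odd function of $(u_j)_{j\ne i}$, and this vector is symmetric and independent of $(I_i,\phi_i)$. In the second term, $\xi\theta_{n_i}\ge0$ and $l\phi_i(e_n)-l\phi_i(e_\infty)\le\ell_n$, with equality when $\phi_i$ is the indicator of a suitable set depending on $n$. Put
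\[
A=E[I_1(\xi^+)^2],\qquad B=E[I_1I_2(\xi^+)^2]\le A,\qquad \alpha_i=P(n_i<\infty).
\]
Then
\begin{equation}\label{eq:Gb}
G_i\le\frac\delta2\Big(A\alpha_i+\frac BN\sum_{j\ne i}P(n_j<n_i<\infty)\Big),
\end{equation}
with equality for the best rule at time $2$. By naming a large finite integer, Agent $i$ can therefore come arbitrarily close to the gain $\frac\delta2(A+\frac BN\sum_{j\ne i}\alpha_j)$.

For $i\ne j$ we have $P(n_j<n_i<\infty)+P(n_i<n_j<\infty)\le(\alpha_i+\alpha_j)/2$. Let $\bar\alpha=\frac1N\sum_i\alpha_i$. Averaging \eqref{eq:Gb} and the deviation gains over $i$, we find
\[
\cE_N(\bpi)\ge\frac\delta2\Big(A(1-\bar\alpha)+B\,\frac{N-1}{2N}\,\bar\alpha\Big)\ge\frac{\delta B}6 .
\]
It remains to bound $B$. The event $\{I_1=I_2=1\}$ has probability $1/4$. The sum $\sum_{j\ge3}u_j$ is independent of this event and symmetric. It vanishes with probability at most $1/2$, since no atom of $u_3$ exceeds $1/2$. So it is positive with probability at least $1/4$. When both events occur, $\xi\ge\sqrt{r_N}$. Thus $B\ge r_N/16$, and (b) holds with $c=\delta/96$.\qed

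\subsection{Part (c)}

Choose distinct $e_n\to e_\infty$ with $\inf_{n<\infty}\|l(\cdot|e_n)-l(\cdot|e_\infty)\|_{TV}>0$, and let $\sE=\{e_n:n\in\bar{\mathbb N}\}$. Let $\zeta_n$ be the density of $l(\cdot|e_n)$ with respect to a probability $\nu$ that dominates all these measures. Put $U=\bigcup_{k<\infty}\{\zeta_k>0\}$. Then $l(U|e_n)=1$ for finite $n$. We claim that
\begin{equation}\label{eq:U}
p:=l(U|e_\infty)<1 .
\end{equation}

Fix a finite $k$. Apply Lemma~\ref{lem:g} to the priors $\frac12(\delta_{e_k}+\delta_{e_n})$, $n>k$, and to a function $f$ equal to $1$ at $e_k$ and to $0$ on the rest of $\sE$. Here $X_n=\zeta_k/(\zeta_k+\zeta_n)$. Each of the observation laws dominates $\frac12l(\cdot|e_k)$, so the lemma shows that $X_n\to X_\infty$ in $L^1(l(\cdot|e_k))$. Hence $\zeta_n=\zeta_k(1/X_n-1)$ converges to $\zeta_\infty$ in $\nu$-measure on $\{\zeta_k>0\}$. As $k$ is arbitrary, the same holds on $U$. If $p=1$, all the densities vanish almost everywhere off $U$, and Scheff\'e's lemma gives convergence in total variation. This contradiction proves \eqref{eq:U}.

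Let $\Upsilon:[0,1]\to\cP(\sE)$ satisfy $\Upsilon(0)=\delta_{e_\infty}$ and $\Upsilon(1/n)=\delta_{e_n}$, and let it be affine on each $[1/(n+1),1/n]$. This path is continuous. Fix an irrational $\alpha\in(0,1)$. Define $\sA=\{1,2\}$, $\kappa_0=\alpha\delta_{e_1}+(1-\alpha)\delta_{e_2}$, and
\begin{gather*}
q_0(\cdot|s,a,\mu)=\Upsilon\big(|\mu(\{e_1\})-\alpha|\big),\qquad q_1(\cdot|s,a,\mu)=\delta_{e_a},\\
w_2(s,a,\mu)=1+1_{\{s=e_1\}}\big(\mu(\{e_1\})-p\big)^+ .
\end{gather*}
Let $\pi^*$ play $2$ at time $1$ if $y_1\notin U$, and play $1$ in all other cases.

Under $\bmu^*=\Lambda(\pi^*)$ we have $s_1=e_\infty$ and $\mu_2^*(\{e_1\})=p$. Every policy then has cost $1$, so $(\pi^*,\bmu^*)$ is a mean-field equilibrium. With $N$ agents, $d_0^{(N)}(\{e_1\})$ is rational, so no agent is at $e_\infty$ at time $1$. Almost surely, all observations at time $1$ lie in $U$, all agents move to $e_1$, and each pays $2-p$. An agent who plays $2$ instead pays $1$. Hence $\cE_N(\pi^*)=1-p>0$ for every $N$.\qed

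\section{Examples}\label{sec:ex}

Let $\sS=\R$, let $\sA$ be compact, and consider the dynamics
\[
s^i_{t+1}=\frac1N\sum_{j=1}^Nf(s^i_t,a^i_t,s^j_t)+g(s^i_t,a^i_t)\,\omega^i_t
\]
with i.i.d.\ noises $\omega^i_t$ and costs $m_t(s,a,\mu)=\beta^t\int b(s,a,s')\mu(ds')$, where $\beta<1$. This is the additive noise model of \cite{SBR}. Assumption~\ref{as}(a)--(c) holds as soon as $g$ is continuous and $f$ and $b\ge0$ are bounded and continuous. No Lipschitz, convexity or nondegeneracy condition is needed, and the laws of the noise and the initial state are arbitrary. We classify four kinds of sensors.

\emph{Additive noise.} Let $y=h(s)+\upsilon$, where $h$ is continuous and $\upsilon$ has a Lebesgue density. Translation is continuous in $L^1$, so $l$ is TV-continuous and all of Theorem~\ref{thm:approx} applies.

\emph{Multiplicative noise.} Let $y=s\upsilon$, where $\upsilon$ has a Lebesgue density. This kernel is not TV-continuous at $0$. It is Bayes continuous by Proposition~\ref{prop:crit}, with $O=\R\setminus\{0\}$ and $\sY_0=\{0\}$. So Theorems~\ref{thm:mfe} and~\ref{thm:approx}(a) apply.

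\emph{Packet losses.} Let the agent see $s$ with probability $\theta(s)$, where $\theta$ is continuous, and a separate erasure symbol otherwise. Then
\[
R_f(\kappa)=\kappa(\theta\min\{f,0\})+\min\{\kappa((1-\theta)f),0\},
\]
so $l$ is Bayes continuous. The separate symbol matters. The kernel $l(\cdot|s)=\frac12(\delta_s+\delta_0)$, considered in \cite{KY}, reports a loss as the value $0$. Take $f=-1$ near $0$ and $f(1)=2$. Then $R_f=-1/4$ at the priors $\frac12(\delta_{1/n}+\delta_1)$ for large $n$, while $R_f=0$ at their limit. So Theorem~\ref{thm:sharp}(a) applies to this kernel.

\emph{Noiseless sensors.} Let $y=h(s)$ with $h$ continuous, where $\sS$ is now any connected Polish space. Then $l$ is Bayes continuous if and only if $h$ is constant or injective. Sufficiency follows from Proposition~\ref{prop:crit}, since a continuous injection between Polish spaces has a Borel left inverse. Otherwise, some level set of $h$ contains a boundary point $s$ and another point $s'$. Take $s_n\to s$ outside this level set, $f=-1$ near $s$, and $f(s')=1$. Then $R_f=-1/2$ at $\frac12(\delta_{s_n}+\delta_{s'})$ for large $n$, while $R_f=0$ at the limit.

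\section{Conclusion}\label{sec:conc}

We have classified weakly continuous observation kernels according to the equilibria they guarantee in risk-sensitive mean-field games satisfying Assumption~\ref{as}. Bayes continuity is the exact condition for the existence of mean-field equilibria and of approximate Nash equilibria in large games. Continuity in total variation is the exact condition for the existence of Nash equilibria with any number of agents. Among Bayes continuous kernels, it is also the exact condition for every mean-field equilibrium policy to be usable without modification. The nonexistence results use a countably infinite action space, and we have not determined the corresponding classes for finite action spaces.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:crit}}\label{app:crit}

Only lower semicontinuity of $R_f$ needs proof. Let $f\in C_b(\sS)$ and $\kappa_n\to\kappa$. Choose continuous functions $\chi_k\ge0$ increasing to $1_O$.

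The functions $s\mapsto\chi_k(s)f(s)l(B|s)$, indexed by Borel sets $B$, are uniformly bounded and equicontinuous. At points of $O$ this follows from TV-continuity, and at other points from the vanishing of $\chi_k$. By (F2), $R_{\chi_kf}(\kappa_n)\to R_{\chi_kf}(\kappa)$. Moreover,
\[
R_f(\kappa_n)\ge R_{\chi_kf}(\kappa_n)+\kappa_n\big((1-\chi_k)\min\{f,0\}\big).
\]
Let $n\to\infty$ and then $k\to\infty$. Since $|R_{f'}(\kappa)-R_{f''}(\kappa)|\le\kappa(|f'-f''|)$, we obtain
\[
\liminf_nR_f(\kappa_n)\ge R_{1_Of}(\kappa)+\kappa\big(1_{O^c}\min\{f,0\}\big).
\]
Let $B$ attain $R_{1_Of}(\kappa)$, and put $B'=(B\setminus\sY_0)\cup\{y\in\sY_0:f(\phi(y))<0\}$. The right side above equals $\int f(s)l(B'|s)\kappa(ds)$, which is at least $R_f(\kappa)$.\qed

\subsection{Proof of Theorem~\ref{thm:approx}(c)}\label{app:exact}

Fix $N$. Let $\{x_k\}_{k\ge1}$ be dense in $\sS$, and put $\nu=\sum_k2^{-k}l(\cdot|x_k)$. By TV-continuity, $l(\cdot|s)\ll\nu$ for all $s$.

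For a policy $\pi$, let $\theta^\pi$ be the law of $(y_t,a_t)_{t\ge0}$ when the actions follow $\pi$ and each $y_t$ is drawn from $\nu$ independently of the past. By disintegration, $\mathcal R=\{\theta^\pi:\pi\in\Pi\}$ is the set of all laws $\theta$ such that
\[
\int g(y_0,a_0,\dots,a_{t-1})\,g'(y_t)\,d\theta=\nu(g')\int g\,d\theta
\]
for all $t$ and all bounded continuous $g,g'$. So $\mathcal R$ is convex and closed. It is tight, because each $y_t$ has law $\nu$ and $\sA$ is compact. Hence it is compact.

We claim that $W_1^{(N)}(\bpi)$ is a function of $(\theta^{\pi^1},\dots,\theta^{\pi^N})$ that is jointly continuous and affine in each argument. It suffices to approximate it by such functions uniformly in $\bpi$.

Fix $n$ and $\epsilon>0$. The state vector has a weakly continuous transition kernel given the state and action vectors. By (F5) and induction, its laws at each time are tight over all profiles. Choose a compact $K\subset\sS$ such that, under every profile, all states before time $n$ lie in $K$ with probability at least $1-\epsilon$.

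Bounded continuous probability densities are dense among the probability densities in $L^1(\nu)$. So $K$ is covered by finitely many open sets $O_k=\{s:\|l(\cdot|s)-\zeta_k\nu\|_{TV}<\epsilon\}$, $k\ge1$, where each $\zeta_k$ is such a density. Add $O_0=\sS\setminus K$ and $\zeta_0=1$, and take a continuous partition of unity $\{\chi_k\}$ subordinate to this cover of $\sS$. The function $\zeta(s,y)=\sum_k\chi_k(s)\zeta_k(y)$ is bounded and continuous. The kernel $\tilde l(dy|s)=\zeta(s,y)\nu(dy)$ is within $\epsilon$ of $l$ in total variation for $s\in K$.

Under a given profile, couple the systems with kernels $l$ and $\tilde l$ one observation at a time. They differ before time $n$ with probability at most $(1+nN)\epsilon$. Writing $\tilde E$ for expectation in the second system and using \eqref{eq:tail}, we get
\[
\big|W_1^{(N)}(\bpi)-\tilde E[L_n]\big|\le\Theta\big(\tau_n+(1+nN)\epsilon\big).
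\]
Let $\mathbf s,\mathbf y,\mathbf a$ collect the states, observations and actions of all agents before time $n$. Let $P^{\mathbf a}$ be the law of $\mathbf s$ when the actions are fixed in advance to be $\mathbf a$. It is weakly continuous in $\mathbf a$ by (F1). If all observations are drawn from $\nu$, then $(\mathbf y,\mathbf a)$ is distributed according to $\bigotimes_j\theta^{\pi^j}$, and $\mathbf s$ has conditional law $P^{\mathbf a}$. The law of the $\tilde l$-system has density $\prod_{j}\prod_{t<n}\zeta(s^j_t,y^j_t)$ with respect to this one. Therefore
\[
\tilde E[L_n]=\int\Psi\,d\theta^{\pi^1}\cdots d\theta^{\pi^N},\qquad
\Psi(\mathbf y,\mathbf a)=\int L_n(\mathbf s,\mathbf a)\prod_{j=1}^N\prod_{t<n}\zeta(s^j_t,y^j_t)\,P^{\mathbf a}(d\mathbf s).
\]
The function $\Psi$ is bounded and continuous by (F1), so this integral is jointly continuous and affine in each $\theta^{\pi^j}$. Taking $n$ large and then $\epsilon$ small proves the claim.

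By the claim, the map $\theta\mapsto\arg\min_{\theta'\in\mathcal R}W_1^{(N)}(\theta',\theta,\dots,\theta)$ has a closed graph and nonempty convex values. By (F4) it has a fixed point $\theta^\pi$. By symmetry, $(\pi,\dots,\pi)$ is a Nash equilibrium.\qed

\end{document}
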